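\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\operatorname{pen}}

\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{theorem}{Theorem}

\title{Multi-Class Classification:\\
Class Probabilities and the Fourth Root of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-class hinge risk of $k$ linear scores in $\R^d$, with the
instances and each weight vector confined to Euclidean balls, and with
estimators that respect the weight constraint. For $d\ge 64\ln k$ we determine
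the minimax excess risk up to absolute constants, for all class probabilities
$p$, margins and sample sizes $n$. In particular, the rate
$\sum_y\sqrt{p_y/n}$, known for a rescaled model, carries over to the original
one with an extra factor $d^{1/4}$, and this factor cannot be reduced in
general.
\end{abstract}

\section{Introduction}

In problems with many classes, such as document and image categorization, most
of the classes are rare. One would like the error of a learning algorithm to
depend on how the probability is spread over the classes, and not only on
their number $k$.

We consider the hinge loss of \citet{cs} with margin $\rho$, instances of norm
at most $X$, and one weight vector of norm at most $\Omega$ per class. Put
$B=\Omega X/\rho$. \citet{resh} showed that stochastic mirror descent has
excess risk $O(B\sqrt{k/n})$. After rescaling the scores by factors chosen
from the class probabilities $p_1\ge\dots\ge p_k$, the same paper obtains
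$O(B\sum_j\sqrt{p_j/n})$. For a power law with exponent above $2$ this is
$O(B/\sqrt n)$, whatever the number of classes and the dimension $d$. The
rescaling changes the risk being minimized, so it remains to ask how much
unequal class probabilities help in the original problem.

We show that for $d\ge64\ln k$ the minimax excess risk of the original problem,
over estimators that respect the weight constraint, is within absolute
constants of $\min\{1,B\Phi\}$, where
\begin{equation}\label{eq:phi}
\Phi=\min_{1\le m\le k}\Big\{\sqrt{\frac{\omega m}{n}}+\sum_{j>m}b_j\Big\},
\qquad
b_j=\min\Big\{p_j,\;d^{1/4}\sqrt{\frac{p_j}{n}}\Big\},
\qquad
\omega=\min\Big\{1,\frac{\sqrt d}{B}\Big\}.
\end{equation}
The upper bound holds in every dimension. Neither bound has a logarithmic
factor.

The fourth root has the following origin. A class enters the loss as the label,
and also as the strongest competitor of other labels. A weight vector spread
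over $d$ coordinates can be the strongest competitor with a lead of only
$1/\sqrt d$. A class of probability $p_j$ can therefore afford this role on a
fraction $\sqrt d\,p_j$ of the data, and it collects the noise of all those
examples.

Generalization bounds for multi-class margin classifiers have mostly been
studied in terms of $k$ \citep{mr,lei15,lei19}. The lower bound of \citet{mr}
concerns Rademacher complexity and does not restrict all estimators.
\citet{cao} use class frequencies to choose unequal margins for the balanced
error. The minimax bounds of \citet{agarwal} and \citet{cheng} range over all
convex losses with bounded gradients, so they do not fix the loss or the class
probabilities. Closest in form to \eqref{eq:phi} is the minimax rate
$\sum_j\min\{p_j,\sqrt{p_j/n}\}$ of \citet{djm} for sparse data. There $p_j$
is a prescribed probability that coordinate $j$ of the gradient is nonzero,
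whereas here that probability depends on the weights. For the binary logistic
loss in dimension two, \citet{hkl} proved a lower bound of order $\sqrt{B/n}$
in a range of sample sizes. We know of no published result that determines
the joint dependence on $p$ and $d$ for the hinge risk.

Section 2 fixes the notation. Section 3 describes the estimator and proves the
upper bound. Section 4 constructs the hard distributions. Section 5 combines
the two bounds and evaluates them for several class distributions.

\section{Preliminaries}

Let $k\ge2$, $\cY=\{1,\dots,k\}$, $\cX=\{x\in\R^d:\|x\|\le X\}$ and
$\cW=\{w\in\R^{d\times k}:\max_j\|w_j\|\le\Omega\}$. All norms are Euclidean.
The loss on an example $z=(x,y)$ and the risk are
\[
\ell(x,y,w)=\max\Big\{0,\;1-\frac1\rho\Big(\la x,w_y\ra-\max_{j\ne y}\la x,w_j\ra\Big)\Big\},
\qquad F(w)=\E\,\ell(x,y,w).
\]
The classes are numbered so that $p_1\ge\dots\ge p_k$. We set $p_j=0$ for
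$j>k$, and write $\tau_m=\sum_{j\ge m}p_j$ and $p(T)=\sum_{j\in T}p_j$. The
minimax excess risk is
\[
\cE(p)=\inf_{\hat w}\ \sup_{\P}\Big(\E F(\hat w)-\min_{w\in\cW}F(w)\Big).
\]
The supremum is over distributions on $\cX\times\cY$ with class probabilities
$p$. The infimum is over possibly randomized estimators that map $n$ i.i.d.\
examples to a point of $\cW$. They are allowed to know $p$.

By scaling we may take $\Omega=X=1$, so that $B=1/\rho$ and
$\omega=\min\{1,\rho\sqrt d\}$. We do so in Sections 3 and 4, and work with
\[
h_j(w,z)=\rho\,[j\ne y]+\la x,w_j-w_y\ra,\qquad
h=\max_{j\in\cY}h_j=\rho\ell,\qquad H=\rho F,\qquad H^*=\min_\cW H .
\]
Each $h_j$ is affine in $w$, with gradient of norm at most $\sqrt2$. Also
$h(0,z)=\rho$, and
\begin{equation}\label{eq:range}
(\rho-2)_+\le h(w,z)\le(\rho-2)_++4\qquad\text{for }w\in\cW .
\end{equation}
The letters $c,C$ denote positive absolute constants that may change from line
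to line, and $\asymp$ means equality up to such constants.

\section{Oracle inequalities}

For $T\subseteq\cY$ let $\cW_T$ consist of those $w\in\cW$ in which all classes
outside $T$ share one weight vector. For each of the $2^n$ subsamples take the
minimizer of the empirical risk over $\cW_T$ that has least norm. Let
$\hat w_T$ be the average of these minimizers. This is a form of bagging
\citep{breiman}. Its stability is studied by \citet{sbw}, and \citet{hs}
aggregate over the same subsamples in robust classification.

The analysis rests on two lemmas. The first bounds an offset Rademacher process
in the sense of \citet{lrs}, with an absolute value in place of their quadratic
offset. It is the source of the fourth root. Its proof replaces a maximum by a
Gibbs average, as in \citet{kv}.

\begin{lemma}\label{lem:offset}
Let $\phi_1,\dots,\phi_N$ be affine functions on $\R^D$ with gradients of norm
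at most $A$, and let $\eps_1,\dots,\eps_N$ be independent uniform signs. For
$A,R>0$ and $0<\eta\le1$,
\[
\E\sup_{\|w\|\le R}\sum_{t=1}^N\Big(\eps_t\phi_t(w)-\eta(1-\eps_t)|\phi_t(w)|\Big)
\le\frac{38AR\sqrt D}{\eta}.
\]
\end{lemma}

\begin{proof}
The summand equals $\eps_t(\phi_t+\eta|\phi_t|)-\eta|\phi_t|$, and
$u\mapsto u+\eta|u|$ is $2$-Lipschitz. The contraction inequality remains valid
when any fixed function of $w$ is added under the supremum
\citep[Lemma 5]{mz}. So the expectation does not decrease if we replace the
summand by $2\eps_t\phi_t-\eta|\phi_t|$. Let $g_t$ be independent standard
normal variables. Since $\sqrt{2\pi}\,\E|g_t|=2$, Jensen's inequality bounds
the result by $\sqrt{2\pi}\,\E\sup_{\|w\|\le R}\Psi(w)$, where
\[
\Psi(w)=\sum_t\big(g_t\phi_t(w)-\alpha|\phi_t(w)|\big),\qquad
\alpha=\eta/\sqrt{2\pi}.
\]

Put $s=\alpha\sqrt D/(4AR)$ and $U(w)=-s\Psi(w)+D\|w\|^2/(2R^2)$. Given $g$,
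let $\nu$ be the probability measure on $\R^D$ with density proportional to
$e^{-U}$. For every $v$, convexity of $U$ and integration by parts give
$\E_\nu U-U(v)\le\E_\nu\la\nabla U(w),w-v\ra=D$. Hence
\begin{equation}\label{eq:gibbs}
\sup_{\|v\|\le R}\Psi(v)\le\E_\nu\Psi+\frac{3D}{2s}.
\end{equation}

Let $\sigma_t^2$ be the variance of $\phi_t$ under $\nu$. The function $U$ is
$D/R^2$-strongly convex, so the variance inequality of \citet{bl} gives
$\sigma_t\le AR/\sqrt D$. If $\sigma_t>0$, then $\phi_t$ has a log-concave
density on the line, and such a density is at most $1/\sigma_t$
\citep[Lemma 5.5]{lv}. Therefore
$\E_\nu|\phi_t|\ge\int_0^{\sigma_t/2}(1-2u/\sigma_t)\,du=\sigma_t/4$. Together
the two estimates give $s\sigma_t^2\le\alpha\E_\nu|\phi_t|$.

The derivative of $\E_\nu\phi_t$ in $g_t$ is $s\sigma_t^2$. Gaussian
integration by parts now yields
\[
\E\,\E_\nu\Psi=\sum_t\E\big(s\sigma_t^2-\alpha\E_\nu|\phi_t|\big)\le0 .
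\]
By \eqref{eq:gibbs}, the expectation in the lemma is at most
$\sqrt{2\pi}\cdot3D/(2s)=12\pi AR\sqrt D/\eta$.
\end{proof}

The second lemma gives an affine minorant of the loss that involves only the
frequent classes. Linearization at a minimizer of the risk is used in a similar
way by \citet{cly}.

\begin{lemma}\label{lem:minorant}
Fix a distribution with class probabilities $p$ and an integer $m\ge1$. There
is a measurable function $\lambda(w,z)$, depending on $w$ only through the
$w_j$ with $j\le m$, such that for all $w\in\cW$
\[
\lambda(w,z)\le h(w,z),\qquad \E\lambda(w,z)\ge\max\{0,\,H^*-4\tau_m\}.
\]
For each $z$, the function $\lambda(\cdot,z)$ is a constant or a convex
combination of the $h_j(\cdot,z)$.
\end{lemma}

\begin{proof}
Let $\tilde h(w,z)=\max_{j\le\min\{m,k\}}h_j(w,z)$ if $y<m$, and
$\tilde h(w,z)=(\rho-2)_+$ otherwise. Then $0\le\tilde h\le h$ on $\cW$. Given
$w\in\cW$, form $w'$ by replacing every $w_j$ with $j>m$ by $w_m$. For $y<m$ we
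have $h(w',z)=\tilde h(w,z)$. So \eqref{eq:range} gives
$\E\tilde h(w,z)\ge H(w')-4\tau_m\ge H^*-4\tau_m$.

Let $\tilde w$ minimize $\E\tilde h(\cdot,z)$ over $\cW$. At $\tilde w$ this
function has a subgradient $\bar g$ with $\la\bar g,w-\tilde w\ra\ge0$ for all
$w\in\cW$. A subgradient of a finite expectation of convex functions is the
expectation of a measurable selection of their subgradients \citep{bert}. Thus
$\bar g=\E g(z)$ with $g(z)\in\partial\tilde h(\tilde w,z)$. Take
$\lambda(w,z)=\tilde h(\tilde w,z)+\la g(z),w-\tilde w\ra$. For $y<m$ this is a
convex combination of the $h_j$ that attain the maximum in
$\tilde h(\tilde w,z)$. For $y\ge m$ it is constant.
\end{proof}

We apply Lemma \ref{lem:minorant} along a doubling sequence. Let $m$ attain the
minimum in \eqref{eq:phi}, and for $i\ge0$ put
\[
m_i=2^{i+1}m,\qquad \kappa_i=m_i\sqrt d/n .
\]
Let $L$ be the first $i\ge0$ with $p_{m_i}<\sqrt d/n$. Then $b_j=p_j$ for
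$j\ge m_L$, while $b_{m_i}=d^{1/4}\sqrt{p_{m_i}/n}\ge\sqrt d/n$ for $i<L$. The
$b_j$ are nonincreasing, and the intervals $(m_i/2,m_i]$ are disjoint and lie
above $m$. Hence
\begin{equation}\label{eq:grid}
\tau_{m_L}\le\Phi,\qquad
\sum_{i<L}\kappa_i\le\sum_{i<L}m_ib_{m_i}\le2\Phi .
\end{equation}
Moreover,
\begin{equation}\label{eq:small}
\text{if $\omega<1$ and $\Phi\le2\rho$, then}\quad
\rho\kappa_0=2\omega m/n\le2\Phi^2\quad\text{and}\quad\kappa_0\le4\Phi .
\end{equation}

\begin{lemma}\label{lem:oracle}
For $T\subseteq\cY$ put $M=|T|+1$ and
$\pen(T)=\min\{M\sqrt d/n,\sqrt{M/n}\}$. If $\Phi\le2\rho$, then for every
fixed $T$ and every distribution with class probabilities $p$,
\[
\E H(\hat w_T)-H^*\le C\big(\Phi+p(T^c)+\pen(T)\big).
\]
\end{lemma}

\begin{proof}
Put $\delta=p(T^c)$ and $N=n+1$. Take independent examples $z_1,\dots,z_N$ and
independent uniform signs $\eps_1,\dots,\eps_N$. Let $W$ be the least-norm
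empirical risk minimizer over $\cW_T$ for the subsample
$(z_t:\eps_t=-1)$. Define
\[
I=\frac1N\E\sum_t(1-\eps_t)h(W,z_t).
\]
By optimality of $W$, we have $I\le H(w)$ for every fixed $w\in\cW_T$. One
choice is $w=0$. Another is a minimizer of $H$ over $\cW$ in which the vectors
of all classes outside $T$ have been replaced by one of them. This replacement
does not increase the loss when $y\in T$. So \eqref{eq:range} gives
\begin{equation}\label{eq:I}
I\le\min\{\rho,\;H^*+4\delta\}.
\end{equation}

\emph{Step 1: comparing minorants.}
Call $f=(f_1,\dots,f_N)$ a minorant if each $f_t$ is a constant or a convex
combination of the $h_j(\cdot,z_t)$, and $f_t\le h(\cdot,z_t)$ on $\cW$. It may
depend on all the examples, but not on the signs. Define
\[
\Gamma(f)=\frac2N\E\sum_t\eps_tf_t(W),\qquad
\Delta(f)=\frac1N\E\sum_t(1-\eps_t)\big(h(W,z_t)-f_t(W)\big)\ge0 .
\]
These satisfy the identity
\begin{equation}\label{eq:id}
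\frac1N\E\sum_t(1+\eps_t)f_t(W)=I-\Delta(f)+\Gamma(f).
\end{equation}
Suppose that on $\cW_T$ two minorants $f,f'$ are functions of the same $K$
weight vectors. These may be the vectors of the first $K$ classes, or the at
most $M$ free vectors that parametrize $\cW_T$. In either case the parameter
lies in a ball of radius $\sqrt K$ in $\R^{Kd}$, and the gradients of $f_t$ and
$f'_t$ have norm at most $\sqrt2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:crude}
\Gamma(f)\le2\sqrt{2K/n}.
\end{equation}
Now condition on the examples and apply Lemma \ref{lem:offset} to
$\phi_t=f_t-f'_t$. On $\cW$ we have $|\phi_t|\le(h-f_t)+(h-f'_t)$. With
$\kappa=K\sqrt d/n$ this gives, for $0<\eta\le1$,
\begin{equation}\label{eq:eta}
\Gamma(f)-\Gamma(f')\le2\eta\big(\Delta(f)+\Delta(f')\big)+C\kappa/\eta .
\end{equation}
Optimizing over $\eta$, we obtain
\begin{equation}\label{eq:compare}
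\Gamma(f)-\Gamma(f')\le C\sqrt{\kappa\big(\Delta(f)+\Delta(f')\big)}+C\kappa .
\end{equation}

\emph{Step 2: the frequent classes.}
For $0\le i\le L$ let $\lambda^i$ be the minorant obtained by evaluating the
function of Lemma \ref{lem:minorant}, with parameter $m_i$, at
$z_1,\dots,z_N$. Write $\Gamma_i=\Gamma(\lambda^i)$ and
$\Delta_i=\Delta(\lambda^i)$. Given $\eps_t=1$, the point $W$ is independent of
$z_t$. So for $f=\lambda^i$ the left side of \eqref{eq:id} is at least
$\max\{0,H^*-4\tau_{m_i}\}$. With \eqref{eq:I} this shows
\begin{equation}\label{eq:local}
\Delta_i\le\Gamma_i+\min\{\rho,\;4\delta+4\tau_{m_i}\}.
\end{equation}

We claim that $\Gamma_0\le C\Phi$. If $\omega=1$, this follows from
\eqref{eq:crude}. If $\omega<1$, compare $\lambda^0$ with the zero minorant,
for which $\Gamma=0$ and $\Delta=I\le\rho$. We may assume $\Gamma_0\ge0$. Then
\eqref{eq:compare}, \eqref{eq:local} and \eqref{eq:small} give
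\[
\Gamma_0\le C\sqrt{\kappa_0(2\rho+\Gamma_0)}+C\kappa_0
\le C\Phi+C\sqrt{\Phi\Gamma_0},
\]
which proves the claim.

\emph{Step 3: adding the rarer classes.}
Put
\[
Y=4\delta+4\Phi+\max\{0,\Gamma_0,\dots,\Gamma_L\},\qquad
S_i=\sum_{l=i}^{L-1}m_lp_{m_l}.
\]
By \eqref{eq:grid}, $\tau_{m_i}\le S_i+\Phi$. Thus \eqref{eq:local} gives
$\Delta_i\le Y+4S_i$. For $i<L$, inequality \eqref{eq:compare} becomes
\[
\Gamma_{i+1}-\Gamma_i\le C\big(\sqrt{\kappa_iY}+\sqrt{\kappa_iS_i}+\kappa_i\big).
\]
The $\kappa_i$ double at each step, so \eqref{eq:grid} gives
$\sum_{i<L}\sqrt{\kappa_i}\le4\sqrt{2\Phi}$. Subadditivity of the square root
gives
\[
\sum_{i<L}\sqrt{\kappa_iS_i}
\le\sum_{l<L}\sqrt{m_l}\,b_{m_l}\sum_{i\le l}\sqrt{m_i}
\le4\sum_{l<L}m_lb_{m_l}\le8\Phi .
\]
Summing the increments, we get $Y\le C(\delta+\Phi)+C\sqrt{\Phi Y}$, and so
$Y\le C(\delta+\Phi)$. Since $S_L=0$,
\begin{equation}\label{eq:top}
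\Gamma_L+\Delta_L\le2Y\le C(\delta+\Phi).
\end{equation}

\emph{Step 4: the averaged estimator.}
Let $w^{(t)}=\E_\eps[(1+\eps_t)W]$. This is the estimator $\hat w_T$ computed
from the $n$ examples other than $z_t$. Let $\mu_t$ be the first of the
functions $h_j(\cdot,z_t)$ that is largest at $w^{(t)}$. Then $\mu$ is a
minorant. As $\mu_t$ is affine,
$h(w^{(t)},z_t)=\E_\eps[(1+\eps_t)\mu_t(W)]$. By \eqref{eq:id} and
\eqref{eq:I},
\[
\E H(\hat w_T)-H^*\le4\delta+\Gamma(\mu)-\Delta(\mu).
\]
By \eqref{eq:crude}, the difference $\Gamma(\mu)-\Delta(\mu)$ is at most
$2\sqrt{2M/n}$. By \eqref{eq:eta} with $f=\mu$, $f'=\lambda^L$ and $\eta=1/2$,
it is also at most $\Gamma_L+\Delta_L+CM\sqrt d/n$. Now use \eqref{eq:top}.
\end{proof}

The set $T$ can be chosen from the data.

\begin{cor}\label{cor:upper}
For every $d\ge1$ there is an estimator with values in $\cW$ that does not use
$p$ and has expected excess risk at most $CB\Phi$ whenever $B\Phi\le1$.
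Consequently $\cE(p)\le C\min\{1,B\Phi\}$ for all $p$.
\end{cor}

\begin{proof}
Suppose first that there are two independent samples of size $n$, and that
$\Phi\le2\rho$. Let $\hat p$ be the class frequencies in the first sample, and
let $\hat T$ minimize $\hat p(T^c)+\pen(T)$. Compute $\hat w_{\hat T}$ from the
second sample.

Consider $T_*=\{j\in\cY:j<m_L\}$. Then $p(T_*^c)\le\Phi$ by \eqref{eq:grid}.
Also $\pen(T_*)\le4\Phi$. For $L\ge1$ this follows from
$\kappa_L=2\kappa_{L-1}$ and \eqref{eq:grid}. For $L=0$ it follows from
\eqref{eq:small} if $\omega<1$, and from $\sqrt{m_0/n}\le\sqrt2\,\Phi$ if
$\omega=1$. Next,
\[
p(\hat T^c)\le p(T_*^c)+2\hat p(\hat T^c)+\sum_{j\in T_*}(p_j-2\hat p_j)_+ .
\]
For $p_j>0$ we have $(p_j-2\hat p_j)_+\le(p_j-\hat p_j)^2/p_j$. Hence the last
sum has expectation at most $\min\{1,|T_*|/n\}\le\pen(T_*)$. By the choice of
$\hat T$,
\[
\E\big(p(\hat T^c)+\pen(\hat T)\big)\le3\big(p(T_*^c)+\pen(T_*)\big)\le15\Phi .
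\]
Lemma \ref{lem:oracle} gives $\E H(\hat w_{\hat T})-H^*\le C\Phi$.

Given a single sample of size $n\ge2$ and $\Phi\le\rho$, use two parts of size
$\lfloor n/2\rfloor$. This multiplies $\Phi$ by at most $\sqrt3$, so the
argument applies. For $n=1$ output $w=0$. Its excess in $H$ is at most
$\min\{\rho,4\}\le4\sqrt\omega\le4\Phi$. Finally, if $B\Phi>1$, then $w=0$ has
excess risk at most $F(0)=1$.
\end{proof}

It is not necessary to solve $2^n$ convex programs. Averaging over $J$ random
subsamples adds at most $\sqrt{2k/J}$ to the expectation of $H$, because $H$ is
$\sqrt2$-Lipschitz and $\|w\|\le\sqrt k$ on $\cW$. So
$J=\lceil kn/\omega\rceil$ is enough.

\section{Lower bounds}

We use Assouad's method. Each even class receives a hidden sign vector, which
is visible only on examples where that class is the strongest competitor. Two
further kinds of examples cancel the cost of keeping the class in that role.
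Balancing frequent short instances against rare long ones is an idea also used
by \citet{hkl}. Put $\bar\rho=\min\{\rho,1\}$.

\begin{lemma}\label{lem:lower}
Let $d\ge64\ln k$, and suppose that $0\le a_j\le b_j$ and
$\sum_ja_j^2\le\omega/n$. Then
\[
\rho\,\cE(p)\ge2^{-15}\min\Big\{\bar\rho,\ \sum_{j\text{ even}}a_j\Big\}.
\]
\end{lemma}

\begin{proof}
In this proof $j$ ranges over the even classes and $y$ over the odd ones. After
scaling the $a_j$ down we may assume $\sum_ja_j\le\bar\rho$.

\emph{Parameters.}
Let $r_j$ be the largest power of two not exceeding
$\max\{1,\min\{na_j,\sqrt d/2\}\}$. Put $\theta=2^{-9}$ and
\[
q_j=\frac1{32}\max\{a_j,na_j^2\},\qquad
\pi_j=\frac{q_j}{r_j},\qquad
\gamma_j=\frac{\theta a_jr_j}{q_j},
\]
with $\gamma_j=0$ if $a_j=0$. Since $a_jr_j\le32q_j$, we have
$\gamma_j\le1/16$. If $na_j\le1$, then $\pi_j=a_j/32$. Otherwise
$r_j\ge\frac12\min\{na_j,\sqrt d/2\}$. In both cases
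$\pi_j\le\frac18\max\{a_j,na_j^2/\sqrt d\}$. From $a_j\le b_j$ and
$n\sum_ja_j^2\le\omega\le\min\{1,\bar\rho\sqrt d\}$ we get
\begin{equation}\label{eq:mass}
\pi_j\le p_j,\qquad\sum_j\pi_j\le\frac{\bar\rho}4,\qquad
\sum_jq_j\le\frac1{16}.
\end{equation}

\emph{Directions.}
In dimension $d_0=\lceil16\ln k\rceil$ there are $k$ unit vectors with pairwise
inner products at most $1/2$. Indeed, by Hoeffding's inequality a pair of
normalized random sign vectors fails with probability at most
$e^{-d_0/8}\le k^{-2}$. Choose such vectors $v_j$ for the even classes in one
subspace, and $v_y$ for the odd classes in a second one. Choose a further unit
vector $v_0$. For each power of two $r$ with $1\le r\le\sqrt d/2$ choose an
orthonormal set $E_r$ of size $r^2$. The two subspaces, $v_0$ and the sets
$E_r$ can be taken mutually orthogonal, since they need at most
$2d_0+1+d/3\le d$ dimensions. Put
\[
u_j=v_j/4,\qquad u_y=(v_y+v_0)/2 .
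\]

\emph{Distributions.}
Take signs $s_{j,e}$ for $e\in E_{r_j}$, and let $s_j=\sum_es_{j,e}e$, so that
$\|s_j\|=r_j$. Let $\nu_y$ be proportional to $p_y$, with $\sum_y\nu_y=1$. For
each pair $(j,y)$ the distribution $\P_s$ has three components:
\[
\begin{array}{c|c|c|c|c}
 &\text{mass}&\text{instance}&\text{label}&\text{competitor}\\ \hline
\text{(a)}&q_j\nu_y&u_j/r_j+\sigma e/16&y&j\\
\text{(b)}&\pi_j\nu_y/\bar\rho&\bar\rho\,u_y&y&j\\
\text{(c)}&\pi_j\nu_y&u_j+u_y&j&y
\end{array}
\]
In (a), $e$ is uniform on $E_{r_j}$, and $\sigma$ is a sign with conditional
mean $\gamma_js_{j,e}$. The last column is used only in the analysis. All
instances have norm less than $1$. The odd classes have total probability at
least $1/2$, so by \eqref{eq:mass} no label receives more than its prescribed
probability. Put the remaining mass of each label at $x=0$, where $h=\rho$.
Then $\P_s$ has class probabilities $p$.

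On each component, bound $h$ from below by the affine function of the listed
competitor. The contributions of $u_j$ and $u_y$ cancel, which leaves
\begin{equation}\label{eq:linear}
H(w)\ge\rho+\frac\theta{16}\sum_{j,y}\frac{a_j\nu_y}{r_j}\,\la s_j,w_j-w_y\ra .
\end{equation}

\emph{A good classifier.}
Define $w^s\in\cW$ by
\[
w^s_y=\frac{v_y}2,\qquad w^s_j=\frac{v_j}2+\frac{v_0}4-\frac{s_j}{2r_j}.
\]
We check that \eqref{eq:linear} is an equality at $w^s$.
\begin{itemize}
\item[(a)] Class $j$ scores at least $(\frac18-\frac1{32})/r_j$. Another even
class $j'$ scores at most $(\frac1{16}+\frac1{32})/r_j$, because $s_{j'}$ is
orthogonal to $e$ unless $r_{j'}=r_j$. Odd classes score $0$. So $j$ has the
highest score.
\item[(b)] Class $y$ scores $\bar\rho/4$, each even class scores $\bar\rho/8$,
and the other odd classes score at most $\bar\rho/8$. So
$h=h_j=\rho-\bar\rho/8$.
\item[(c)] Class $y$ scores $1/4$, and no class scores more.
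\end{itemize}
Since $\la s_j,w^s_j-w^s_y\ra=-r_j/2$, we conclude that
\begin{equation}\label{eq:comp}
H^*\le\rho-\frac\theta{32}\sum_ja_j .
\end{equation}

\emph{An arbitrary estimator.}
Let the signs $s_{j,e}$ be independent and uniform. Flipping $s_{j,e}$ changes
$\P_s$ only on a set of mass $q_j/r_j^2$. For $a_j>0$, the Kullback--Leibler
divergence between the two laws of the sample is therefore
\[
\frac{nq_j}{r_j^2}\,\gamma_j\ln\frac{1+\gamma_j}{1-\gamma_j}
\le\frac{3nq_j\gamma_j^2}{r_j^2}
=\frac{3\theta^2na_j^2}{q_j}\le96\,\theta^2 .
\]
For $a_j=0$ the two laws coincide. By Pinsker's inequality their total
variation distance is at most $\sqrt{48}\,\theta\le1/64$.

Let $\bar s_{j,e}$ be the conditional mean of $s_{j,e}$ given the sample. The
quantity $\E|\bar s_{j,e}|$ is the total variation distance between the laws of
the sample given $s_{j,e}=1$ and given $s_{j,e}=-1$. By convexity it is at most
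$1/64$. Hence $\E\bar s_{j,e}^2\le1/64$ and $\E\|\bar s_j\|\le r_j/8$. For any
estimator $\hat w$ with values in $\cW$,
\[
\E\la s_j,\hat w_j-\hat w_y\ra=\E\la\bar s_j,\hat w_j-\hat w_y\ra\ge-r_j/4 .
\]
So \eqref{eq:linear} gives $\E H(\hat w)\ge\rho-\frac\theta{64}\sum_ja_j$.
Together with \eqref{eq:comp}, this shows that the excess in $H$, averaged over
$s$, is at least $2^{-15}\sum_ja_j$.
\end{proof}

\begin{cor}\label{cor:lower}
If $d\ge64\ln k$, then $\cE(p)\ge c\min\{1,B\Phi\}$ for all $p$.
\end{cor}

\begin{proof}
We first show that
\begin{equation}\label{eq:one}
\rho\,\cE(p)\ge c\min\{\bar\rho,\sqrt{\omega/n}\}.
\end{equation}
If $p_1\le1/2$, the even classes have total probability at least $1/4$, and
Lemma \ref{lem:lower} applies with $a_j=p_j\sqrt{\omega/n}$. This covers the
binary problem with class probabilities $(1/2,1/2)$.

If $p_1>1/2$, we reduce from that binary problem. Given a binary example
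$(x,y)$, let $x'=x$ if $y=1$ and $x'=-x$ if $y=2$. Output $(x',1)$ with
probability $p_1$, and $(0,j)$ with probability $p_j$ for $j\ge2$. The loss of
$w$ on $(x',1)$ is at least the binary loss of $(w_1,w_2)$ on $(x,y)$, with
equality when $w_2=\dots=w_k$. So the excess risk of $w$ is at least $p_1$
times the binary excess risk of $(w_1,w_2)$. This proves \eqref{eq:one}.

Now we choose the $a_j$. If $\sum_jb_j^2\le\omega/n$, take $a_j=b_j$. The
choice $m=1$ in \eqref{eq:phi} then gives $\Phi\le\sqrt{\omega/n}+\sum_ja_j$.
Otherwise take $a_j=\min\{b_j,t\}$, with $t>0$ such that
$\sum_ja_j^2=\omega/n$, and let $m\ge1$ be the number of $j$ with $b_j>t$. Then
$mt^2\le\omega/n\le t\sum_ja_j$. Hence
$\sqrt{\omega m/n}\le\omega/(nt)\le\sum_ja_j$, and $\Phi\le2\sum_ja_j$.

In both cases the $a_j$ are nonincreasing and $a_1\le\sqrt{\omega/n}$, so
\[
\Phi\le3\sqrt{\omega/n}+4\sum_{j\text{ even}}a_j .
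\]
Lemma \ref{lem:lower} and \eqref{eq:one} give
$\rho\,\cE(p)\ge c\min\{\bar\rho,\Phi\}$. Finally $\Phi\le2$, so
$\min\{\bar\rho,\Phi\}\ge\frac12\min\{\rho,\Phi\}$.
\end{proof}

\section{Class probability and dimension}

Corollaries \ref{cor:upper} and \ref{cor:lower} together prove the following.

\begin{theorem}
Let $k\ge2$, $d\ge64\ln k$, $n\ge1$ and $B=\Omega X/\rho>0$. For all class
probabilities $p_1\ge\dots\ge p_k$, the minimax excess hinge risk over
estimators with values in $\cW$ satisfies
\[
\cE(p)\asymp\min\Bigg\{1,\ \min_{1\le m\le k}\Bigg(
\sqrt{\frac{mB\min\{B,\sqrt d\}}{n}}
+B\sum_{j>m}\min\Big\{p_j,\;d^{1/4}\sqrt{\frac{p_j}n}\Big\}\Bigg)\Bigg\}.
\]
The upper bound holds for every $d\ge1$.
\end{theorem}

\noindent{\bf Examples.} The lower bounds below assume $d\ge64\ln k$.
\begin{enumerate}
\item \emph{Equally likely classes.} Let $p_j=1/k$ and $n\ge k$. Then
$b_j\ge1/\sqrt{kn}$. Considering $m\le k/2$ and $m>k/2$ separately gives
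$\Phi\asymp\sqrt{\omega k/n}$, so
\[
\cE(p)\asymp\min\Big\{1,\ B\sqrt{\frac kn},\ d^{1/4}\sqrt{\frac{Bk}n}\Big\}.
\]
Suppose $B\sqrt{k/n}\le1$. The bound $B\sqrt{k/n}$ of \citet{resh} is then
optimal for $B\le\sqrt d$. For larger $B$ it can be improved by a factor of
order $\sqrt B/d^{1/4}$, and by no more.

\item \emph{One dominant class.} For all $p$ and $d$, the choice $m=1$ gives
\[
\cE(p)\le C\,d^{1/4}\,\frac{B}{\sqrt n}\sum_{j=1}^k\sqrt{p_j}.
\]
The factor $d^{1/4}$ is sharp. Let $B=1$, $d\ge200$, $k=\lceil\sqrt d\rceil$
and $n\ge k^2\sqrt d$. Take $p_1=1-1/k$, and let the other classes be equally
likely. Then $d\ge64\ln k$ and $\sum_j\sqrt{p_j}\le2$. Every $b_j$ is at least
$d^{1/4}/(k\sqrt n)$. Splitting again at $m=k/2$ gives
$\Phi\ge d^{1/4}/(2\sqrt n)$, so $\cE(p)\asymp d^{1/4}/\sqrt n$.

\item \emph{Power law.} Let $p_j\propto j^{-\beta}$ with $\beta>2$, so that
$\sum_j\sqrt{p_j}$ is bounded, and let $B\le\sqrt d$. With constants that
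depend only on $\beta$,
\[
\cE(p)\asymp\min\Big\{1,\ B\sqrt{\frac{k_*}{n}}\Big\},\qquad
k_*=\min\big\{k,\ d^{1/(2\beta-2)},\ n^{1/(2\beta-1)}\big\}.
\]
For the upper bound take $m=\lceil k_*\rceil$. The sum $\sum_{j>m}b_j$ is
empty if $m=k$, and is always at most
$C_\beta\min\{m^{1-\beta},d^{1/4}m^{1-\beta/2}/\sqrt n\}$. For the lower bound
note that $b_j\ge c_\beta/\sqrt{k_*n}$ for all $j\le k_*$. Thus, with many
classes and many examples, the effective number of classes is
$d^{1/(2\beta-2)}$. It does not depend on $k$, but it grows with the dimension.
\end{enumerate}

We have not determined the exact rate for $d<64\ln k$. The estimator of
Section 3 reuses the sample, and we leave open whether a single pass of mirror
descent can attain the same rate.

\end{document}
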